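# Causal Mediation Analysis for Panel Data of Any Length without a Treatment Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on direct, indirect, and total effects in the partially linear panel mediation model with two-way fixed effects. Wu and Xiao (2026b) prove root-$N$ asymptotic normality with a fixed number of periods, an additive treatment model, covariates that are strictly exogenous for the treatment and the mediator, and a product-rate condition. We construct an estimator that needs none of these. For every sequence $T=T_N\ge2$, it estimates the structural coefficients at rate $\sqrt{NT}$ and gives asymptotically normal causal-effect estimates with consistent standard errors. The regressors need not be stationary or mixing. We require overlap, short-memory innovations, and mean reversion in the final periods, without which the coefficients can be unidentified at order $1/T$. The first stage must be consistent in a strong norm, but at an arbitrarily slow rate that does not depend on $T$. In long Gaussian panels with additive assignment, the variance can be made arbitrarily close to the information bound. In short panels, the method reproduces the limit law of Wu and Xiao under weaker rate conditions.

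## 1 Introduction

A mediation analysis splits the effect of a treatment into a part carried by an intermediate variable and a remainder. Panel data make the split more credible, because unit and period effects absorb confounders that are never measured. Panels range from two survey waves to hundreds of weekly records, and the treatment often responds to earlier outcomes by an unknown rule. It is therefore useful to have a procedure that needs neither a short panel nor a model for that rule.

Wu and Xiao (2026b), hereafter WX, bring double/debiased machine learning (DML; Chernozhukov et al., 2018) to this problem, building on Wu and Xiao (2026a). Their main result, Theorem 2, gives root-$N$ asymptotic normality of history-specific effects. Besides rank and moment conditions, it adds four restrictions to those used for identification:

1. The number of periods $T\ge3$ is fixed.
2. The treatment follows an additive two-way fixed-effects model.
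3. The treatment and mediator innovations have mean zero given the entire covariate path, including future covariates.
4. Products of first-stage errors are $o_p(N^{-1/2})$.

WX leave growing $T$ as an open problem, as do Wu, Sun, and Xiao (2026) in a related model. The theory of sequential moment restrictions with unknown functions (Ai and Chen, 2012) needs no treatment model, but it also keeps the number of restrictions fixed.

In long linear panels, the biases of within and GMM estimators are well understood (Nickell, 1981; Alvarez and Arellano, 2003), and backward-filtered instruments can be efficient (Hayakawa, 2009). Results with flexible controls are more restrictive. Semenova et al. (2023) use weak dependence and approximately sparse unit effects. Chernozhukov et al. (2024) assume trend-stationarity and weak dependence, and their high-dimensional controls must be orthogonal to the transformed errors. Chen, Ma, and Yu (2026) and Chen, Polselli, and Clarke (2026) allow interactive effects but assume strict exogeneity.

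Our construction draws on a different literature. In cross sections, balancing weights can replace a treatment model (Athey, Imbens, and Wager, 2018; Hirshberg and Wager, 2021; Gu et al., 2026). For adaptively collected data, Deshpande et al. (2018) and Deshpande, Javanmard, and Mehrabi (2023) build debiasing weights recursively. Controlling cumulative imbalance with a potential is the mechanism of defensive forecasting (Vovk, Takemura, and Shafer, 2005) and gradient equilibrium (Angelopoulos, Jordan, and Tibshirani, 2025). Our simplest weights are residualized Anderson–Hsiao (1981) instruments, and the summation by parts we apply to them also appears in temporal-difference learning (Ollivier, 2018). Using independent groups for standard errors follows Ibragimov and Müller (2010).

Fixed effects create difficulties that these methods do not address. First, weights must be chosen without looking ahead and must also sum to zero within each unit. The last weight of every unit is thus forced, and it can undo the balance. Second, a rule updated within a unit depends on that unit's past, so population inequalities do not apply to it directly. We handle both problems with one energy inequality whose constants do not depend on $T$.

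The paper makes three contributions. First, Theorems 1 and 2 remove all four restrictions. In exchange they use fourth moments, a mean-reversion condition, and first-stage consistency in a stronger norm. The rank condition is derived, and Proposition 2 supplies a first stage under primitive conditions.

Second, we show that the results are tight in two respects. The mean-reversion condition cannot be dropped and its constant is sharp (Proposition 1). The variance approaches the information bound in long panels (Theorem 3).

Third, for fixed $T$, Theorem 4 recovers the influence function of WX under a first-stage condition that contains their product rate as a special case.

Section 2 sets up the problem, Section 3 gives the estimator, Section 4 states the theory, and Section 5 concludes. The appendices contain the lemmas and proofs.

## 2 Problem setup

### 2.1 Notation and framework

For unit $i\le N$ and period $t\le T$, we observe covariates $X_{it}$, a treatment $D_{it}$, a mediator $M_{it}$, and an outcome $Y_{it}$, realized in that order. Bars denote histories, which include any initial lags. The vector $Z_{it}$ collects current and finitely many lagged covariates, and $W_i$ is the observed trajectory. The model of WX is

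$$
\begin{aligned}
Y_{it}(\bar d_t,\bar m_t)&=\tau_Y(\bar d_t,\bar m_t,Z_{it})'\theta_0+f_0^Y(Z_{it})+\alpha_i^Y+\lambda_t^Y+\varepsilon_{it}^Y,\\
M_{it}(\bar d_t)&=\tau_M(\bar d_t,Z_{it})'\gamma_0+f_0^M(Z_{it})+\alpha_i^M+\lambda_t^M+\varepsilon_{it}^M,
\end{aligned}
$$

where $\tau_Y$ and $\tau_M$ are known dictionaries of fixed dimension. We treat the period effects as constants.

Let $\mathcal H_{it}^Y=\sigma(\bar X_{it},\bar D_{it},\bar M_{it})$ and $\mathcal H_{it}^M=\sigma(\bar X_{it},\bar D_{it})$, both trivial for $t\le0$. Theorem 1 of WX assumes no interference, no anticipation, consistency, and sequential conditional independence. It shows that $\varepsilon_{it}^q$ has mean zero given $\mathcal H_{it}^q$ and $\alpha_i^q$, for $q\in\{Y,M\}$. We use only the weaker consequence

$$
R_{it}^q=\tau_{it}^{q\prime}\beta_0^q+f_0^q(Z_{it})+\alpha_i^q+\lambda_t^q+\varepsilon_{it}^q,\qquad \mathrm E(\varepsilon_{it}^q\mid\mathcal H_{it}^q)=0. \tag{1}
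$$

Here $(R^Y,R^M)=(Y,M)$, $(\beta_0^Y,\beta_0^M)=(\theta_0,\gamma_0)$, and $\tau_{it}^q$ is the dictionary at the observed history. Put $\beta_0=(\theta_0',\gamma_0')'$. A statement without the superscript $q$ applies to each equation.

Limits are taken as $N\to\infty$. The length $T\ge2$ and the law of the data may depend on $N$ in any way. Positive constants $c$ and $C$ do not depend on $N$ or $T$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\Delta V_t=V_t-V_{t-1}$.

**Assumption 1 (Sampling).** The unit trajectories, including the innovations and their components below, are i.i.d. across $i$. Also, $\max_t\mathrm E|\tau_{it}-\mathrm E\tau_{it}|^4\le C$.

**Assumption 2 (Short-memory innovations).** We have $\varepsilon_{it}=\sum_{l\ge1}\varepsilon_{it}^{(l)}$, where, for constants $\pi_l\ge0$ with $\sum_l\pi_l\le C$,

$$
\mathrm E\big(\varepsilon_{it}^{(l)}\mid\mathcal H_{it},\bar\varepsilon_{i,t-1}^{(l)}\big)=0,\qquad \mathrm E\big(|\varepsilon_{it}^{(l)}|^4\mid\mathcal H_{it},\bar\varepsilon_{i,t-1}^{(l)}\big)\le\pi_l^4 .
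$$

For bounded $T$, Assumption 2 holds whenever $\mathrm E(\varepsilon_{it}^4\mid\mathcal H_{it})\le C$: take $\varepsilon_{it}^{(l)}=\varepsilon_{it}1\{t=l\}$. For growing $T$, it covers martingale differences with arbitrary feedback to later regressors. It also covers absolutely summable linear processes that are independent of the regressors.

### 2.2 Causal estimands

Following WX, for $\beta=(\theta',\gamma')'$ define

$$
M_{it}^\beta(\bar d_t)=M_{it}+\{\tau_M(\bar d_t,Z_{it})-\tau_{it}^M\}'\gamma,\qquad
Y_{it}^\beta(\bar d_t,\bar m_t)=Y_{it}+\{\tau_Y(\bar d_t,\bar m_t,Z_{it})-\tau_{it}^Y\}'\theta .
$$

At $\beta_0$ these equal the potential variables. The natural indirect effect of $\bar d_t$ against $\bar d_t^*$ is therefore the mean, at $\beta=\beta_0$, of

$$
Y_{it}^\beta\{\bar d_t,\bar M_{it}^\beta(\bar d_t)\}-Y_{it}^\beta\{\bar d_t,\bar M_{it}^\beta(\bar d_t^*)\}.
$$

Controlled direct, natural direct, total, and derivative effects have the same form, as do their averages over periods. Our target is any fixed-dimensional collection $\vartheta_0=\mathrm E\,\ell(W_i;\beta_0)$ of such effects. The known map $\ell$ may depend on $T$.

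### 2.3 Identification

**Assumption 3 (Overlap).** For a fixed integer $L_0\ge0$,

$$
\Gamma:=\frac1T\sum_{t=1}^T\mathrm E\,\mathrm{Var}(\tau_{it}\mid Z_{it},\mathcal H_{i,t-L_0-1})\succeq cI .
$$

The lag $L_0$ accommodates dictionaries with lagged terms. It is not used by the estimator.

We next specify the functions to be balanced. Let $\mathbb E$ be a separable Banach space in which $x\mapsto\|x\|^2/2$ has a $\Lambda$-Lipschitz gradient, with $\Lambda\ge1$. Let $\phi$ be a measurable map into $\mathbb E$ with $\sup_z\|\phi(z)\|\le1/\Lambda$. Let $\mathbb B$ consist of the functions $h=\langle b,\phi(\cdot)\rangle$ with $b\in\mathbb E^*$, and let $\|h\|_{\mathbb B}$ be the infimum of $\|b\|_*$ over such representations. All of these may depend on $N$. There are two main examples.

- *Kernels.* $\mathbb B$ is a reproducing kernel Hilbert space with kernel bounded by one, and $\Lambda=1$.
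- *Many controls.* Given $J$ features bounded by one, take $\mathbb E=\ell_r^J$ with $r=\max(2,\log J)$ and $\Lambda=r-1$, and divide the features by $e\Lambda$. Then $\|h\|_{\mathbb B}$ is at most $e\Lambda$ times the $\ell_1$ norm of the coefficients of $h$.

**Assumption 4 (Terminal mean reversion).** There are constants $\rho\in(0,1]$ and $c_0\in(0,1)$ and an integer $B\in[1,T]$ with the following property. For every vector $a$ and every $h\in\mathbb B$, the process $V_t=a'\tau_{it}+h(Z_{it})$, with $V_0=0$, satisfies

$$
\mathrm{Var}(V_T)\le\kappa\,\mathcal E(V),\qquad \mathcal E(V):=\sum_{t=T-B+1}^T\mathrm{Var}(\Delta V_t),\qquad \kappa=(1-c_0)\frac{\rho}{2-\rho}. \tag{2}
$$

With $\rho=1$ this asks only for some $\kappa<1$. It involves unconditional second moments in the last $B+1$ periods and nothing earlier. It excludes random walks and nonconstant functions of time-invariant covariates alone.

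For a sufficient condition, suppose that $|\mathrm{corr}(V_t,V_{t-l})|\le\bar r<1$ within the last $B$ periods, for a fixed lag $l<B$. This permits unit effects in the regressors. Then

$$
(1-\bar r^2)\mathrm{Var}(V_t)\le\mathrm{Var}(V_t-V_{t-l})\le l\sum_{r=t-l+1}^t\mathrm{Var}(\Delta V_r).
$$

If the variances in those periods agree up to a constant factor, summing over disjoint windows gives

$$
\max_{T-B<t\le T}\mathrm{Var}(V_t)\le (C/B)\,\mathcal E(V). \tag{3}
$$

If instead $B=T$ and $\mathrm{Var}(V_1)\ge\mathrm{Var}(V_T)$, the inequality in (2) holds with $\kappa=\{1+(1-\bar r^2)/l\}^{-1}$. With constant variances, Assumption 4 therefore holds for every $T>l$, with $\rho=1$ and $B=\min(T,B_0)$ for a large constant $B_0$.

**Proposition 1 (Failure at $\kappa=1$).** For every $T\ge2$ and $b\in(0,1]$, there are two structures of the form (1) with bounded scalar regressors and the same law of the observed data. One has coefficient $0$ and $f_0(z)=bz$. The other has coefficient $b/T$ and $f_0=0$. Both satisfy Assumptions 1–3 with absolute constants, and $\mathrm{Var}(V_T)\le\mathcal E(V)$ with $B=T$ for all $a$ and all linear $h$.

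Under (1), then, Assumptions 1–3 alone do not permit $\sqrt{NT}$-consistent estimation when $N/T\to\infty$, even for linear $f_0$.

## 3 Estimation

### 3.1 Estimation algorithm for structural parameters

Orthogonality and cross-fitting over units do not suffice in a long panel. To see this, let $U_i$, $X_{it}$, and $\nu_{it}$ be independent random signs, and let $D_{it}=U_iX_{it}+\nu_{it}$. The treatment model of WX holds with a zero regression function, which we take as known, so the product of first-stage errors vanishes. Suppose that $\hat f(x)-f_0(x)=\delta x$. The time-averaged score with instrument $\Delta D_{i,t-1}$ then has an error whose conditional mean is $\delta N^{-1}\sum_iU_i$. This dominates $(NT)^{-1/2}$ when $T\delta^2\to\infty$. We therefore balance the realized sample.

Choose a number of folds $K$, a batch size $p\ge2$, and a step size $\eta>0$. Put

$$
m=\lfloor N/\{(K+1)p\}\rfloor,\qquad n=m(p-1)T,\qquad \mathsf P=I_p-\mathbf 1\mathbf 1'/p,\qquad \Phi(x)=\eta\|x\|^2/2 .
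$$

An *input* is an $\mathcal H_{it}$-measurable scalar $u_{it}$. The *default inputs* are the coordinates of $\tau_{it}$ when $\mathbb E$ is a Hilbert space. Otherwise they are $a'\tau_{it}$, with $a$ ranging over a fixed finite $\delta_0$-net of the unit sphere. Here $\delta_0$ is a small constant determined by the constants in Assumptions 1, 3, and 4. Within a batch, dropping the index $i$ denotes the $p$-vector over its units.

**Algorithm 1 (Sequential balancing with two-way fixed effects).**

1. Form folds $\mathcal F_1,\dots,\mathcal F_K$, each with $m$ batches of $p$ units. Use the remaining units, $\mathcal F_0$, to compute $\hat f^Y$ and $\hat f^M$.
2. For each equation, input, and fold, set $S_0=0\in\mathbb E$. For batch $j=1,\dots,m$, set $s_0=0\in\mathbb E$ and $A_0=0\in\mathbb R^p$, and for $t=1,\dots,T$ compute
$$
\begin{aligned}
h_t&=\langle\nabla\Phi(S_{j-1}+s_{t-1})+\nabla\Phi(s_{t-1}),\phi(\cdot)\rangle,\\
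v_t&=\mathsf P\{u_t-h_t(Z_t)\},\qquad x_t=v_t-\rho A_{t-1},\\
w_t&=x_t\ \ (t<T),\qquad w_T=-A_{T-1},\\
A_t&=A_{t-1}+w_t,\qquad s_t=s_{t-1}+\textstyle\sum_iw_{it}\phi(Z_{it}).
\end{aligned}
$$
At the end of the batch, set $S_j=S_{j-1}+s_T$.
3. Let $\hat\psi_k(\beta)$ stack, over equations and inputs, the moments
$$
\frac1n\sum_{i\in\mathcal F_k}\sum_{t=1}^Tw_{it}\{R_{it}^q-\tau_{it}^{q\prime}\beta^q-\hat f^q(Z_{it})\}.
$$
With $\hat\psi=K^{-1}\sum_k\hat\psi_k$ and a positive definite matrix $\hat\Omega$, let $\hat\beta$ minimize $\hat\psi(\beta)'\hat\Omega\hat\psi(\beta)$.

The weights sum to zero over the periods of each unit and over the units of each batch, so both fixed effects cancel exactly. The weight $w_{it}$ uses no future data of unit $i$. The state $S_m$ is the imbalance of the fold in $\phi$. The extra term $\nabla\Phi(s_{t-1})$ penalizes the imbalance of the current batch. It is what allows us to apply (2) without a mixing condition.

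Let $\hat{\mathbf G}_k=-\partial\hat\psi_k/\partial\beta'$, $\hat{\mathbf G}=K^{-1}\sum_k\hat{\mathbf G}_k$, and $\hat{\mathcal A}=(\hat{\mathbf G}'\hat\Omega\hat{\mathbf G})^{-1}\hat{\mathbf G}'\hat\Omega$.

### 3.2 Estimators of causal estimands

Let $\bar\ell_k(\beta)$ be the average of $\ell(W_i;\beta)$ over $\mathcal F_k$. Define

$$
\hat\vartheta=\frac1K\sum_k\bar\ell_k(\hat\beta),\qquad \hat{\mathbf J}=\frac1K\sum_k\frac{\partial\bar\ell_k(\hat\beta)}{\partial\beta'},
$$

$$
\hat\varphi_k=\bar\ell_k(\hat\beta)-\hat\vartheta+\hat{\mathbf J}\hat{\mathcal A}\hat\psi_k(\hat\beta),\qquad \hat\Sigma=\frac1{K^2}\sum_k\hat\varphi_k\hat\varphi_k' .
$$

## 4 Asymptotic theory

We first treat the structural coefficients and then the causal effects. Throughout, $\hat\Omega\to_p\Omega$ for a positive definite $\Omega$, and

$$
K\to\infty,\qquad m\to\infty,\qquad \eta pB\to0. \tag{4}
$$

For bounded matrices $\mathbf V_N$, we write $\zeta_N\approx N(0,\mathbf V_N)$ if $\zeta_N\to_dN(0,\mathbf V)$ along every subsequence on which $\mathbf V_N\to\mathbf V$. Moments of fitted functions are conditional on $\mathcal F_0$.

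**Assumption 5 (First-stage consistency).** We have $f_0-\hat f=f_1+f_2$, where $f_1$ and $f_2$ depend on the sample only through $\mathcal F_0$, and

$$
\|f_1\|_{\mathbb B}=o_p\big(\sqrt{\eta/K}\big),\qquad \frac1T\sum_t\mathrm{Var}\{f_2(Z_{it})\}=o_p\Big(\frac1{NT}\Big).
$$

The term $f_2$ allows for an additive constant and an approximation error. When $B$ is bounded, (4) lets $K/\eta$ diverge as slowly as desired. The rate required of $f_1$ is then arbitrarily slow, however large $T$ is.

Let $\xi_k$ stack $n^{-1/2}\sum_{i\in\mathcal F_k}\sum_tw_{it}\varepsilon_{it}$ over equations and inputs. Put $\Psi=\mathrm E\xi_k\xi_k'$, $\mathbf G=\mathrm E\hat{\mathbf G}_k$, and $\mathcal A_0=(\mathbf G'\Omega\mathbf G)^{-1}\mathbf G'\Omega$.

**Theorem 1 (Structural coefficients).** Suppose that (1), (4), and Assumptions 1–5 hold, and use the default inputs. For every sequence $T=T_N\ge2$, the singular values of $\mathbf G$ eventually lie in $[c,C]$, and

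$$
\sqrt{NT}(\hat\beta-\beta_0)=\sqrt{\frac p{p-1}}\;\mathcal A_0\frac1{\sqrt K}\sum_{k=1}^K\xi_k+o_p(1)\approx N(0,\mathbf V_N),
$$

where $\mathbf V_N=\frac p{p-1}\mathcal A_0\Psi\mathcal A_0'$ is bounded.

For the causal effects, write $\dot\ell=\partial\ell/\partial\beta'$ and $\mathbf J=\mathrm E\dot\ell(W_i;\beta_0)$. For each coordinate $l$, put $\varsigma_l^2=\mathrm{Var}\{\ell_l(W_i;\beta_0)\}+1/T$.

**Assumption 6 (Regularity of the effect maps).**

(i) $\ell(W_i;\cdot)$ is almost surely continuously differentiable on $\{|\beta-\beta_0|\le c\}$, and $\mathrm E\sup_{|\beta-\beta_0|\le c}\|\dot\ell(W_i;\beta)\|^2\le C$.

(ii) $\mathrm E\sup_{|\beta-\beta_0|\le\delta_N}\|\dot\ell(W_i;\beta)-\dot\ell(W_i;\beta_0)\|\to0$ whenever $\delta_N\to0$.

(iii) Each $\varsigma_l$ is finite, and $\{\ell_l(W_i;\beta_0)-\vartheta_{0l}\}^2/\varsigma_l^2$ is uniformly integrable over $N$.

When $T$ and the law are fixed, these conditions follow from Assumption 5 of WX by dominated convergence.

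**Theorem 2 (Causal effects).** Add Assumption 6 to the conditions of Theorem 1. Define

$$
\varphi_k=\bar\ell_k(\beta_0)-\vartheta_0+n^{-1/2}\mathbf J\mathcal A_0\xi_k,\qquad \Sigma=\mathrm{Var}(\varphi_k)/K,\qquad \Upsilon=\mathrm{diag}(\sqrt N/\varsigma_l).
$$

For every sequence $T=T_N\ge2$, the matrix $\Upsilon\Sigma\Upsilon$ is bounded, and

$$
\Upsilon(\hat\vartheta-\vartheta_0)=\frac1K\sum_{k=1}^K\Upsilon\varphi_k+o_p(1)\approx N(0,\Upsilon\Sigma\Upsilon),\qquad \Upsilon(\hat\Sigma-\Sigma)\Upsilon\to_p0 .
$$

Singular limits are allowed. If $(\Upsilon\Sigma\Upsilon)_{ll}\ge c$, the interval $\hat\vartheta_l\pm z_{1-\alpha/2}\hat\Sigma_{ll}^{1/2}$ has asymptotic coverage $1-\alpha$. An effect whose unit-level contribution has variance $O(1/T)$ is estimated at rate $\sqrt{NT}$. The interval adapts to the rate automatically. Taking $\ell(W_i;\beta)=\beta$ gives standard errors for the coefficients.

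The next result verifies Assumption 5 using only the final periods of the training units.

**Proposition 2 (A first stage for every $T$).** Let $Z_{it}\in[0,1]^d$ and $|\beta_0|+\|f_0\|_{H^s}\le C$, where $H^s$ is the Sobolev space of order $s>d/2$. Take $\mathbb B=H^{s'}$ with $d/2<s'<s$, rescaled so that its kernel is bounded by one. Suppose that (1) and Assumptions 1, 2, and 4 hold, that $Z_{iT}$ has density at least $c$, and that $\mathrm E\,\mathrm{Var}(\tau_{iT}\mid Z_{iT})\succeq cI$. If $K$, $B$, and $1/\eta$ are $N^{o(1)}$, the ridge estimator (A.2) satisfies Assumption 5.

For bounded $B$, the choice $K=p=\lceil\log N\rceil$ and $\eta=(\log N)^{-2}$ thus works for all $T$. No smoothness of the treatment assignment is involved.

**Theorem 3 (Efficiency in long panels).** Under the conditions of Theorem 1, let $\mathbb E$ be a Hilbert space, let $p\to\infty$, and let (3) hold with $B\to\infty$. Suppose that each $\varepsilon_{it}^q$ has mean zero and variance $\sigma_q^2>0$ given all regressors and innovations realized before it.

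(i) $\mathbf V_N$ is block diagonal, and its blocks satisfy

$$
cI\preceq\mathbf V_N^q\preceq\bigg\{\Big(\frac{1+L_0\rho}{1-\rho/2}\Big)^2+o(1)\bigg\}\,\sigma_q^2(\Gamma^q)^{-1}.
$$

(ii) Suppose further that $\tau_{it}=\mu(Z_{it})+\alpha_i^\tau+\lambda_t^\tau+e_{it}^\circ$, where $\mathrm E(e_{it}^\circ\mid Z_{it},\mathcal H_{i,t-L_0-1},\alpha_i^\tau)=0$. Suppose also that each innovation is Gaussian and independent of the unit effects and of all earlier variables. Then model (1) contains a parametric submodel through the truth in which the Fisher information for $\sqrt{NT}\beta$ is at most $\mathrm{diag}(\Gamma^Y/\sigma_Y^2,\Gamma^M/\sigma_M^2)$.

Under (3) with $B\to\infty$, every fixed $\rho\in(0,1]$ is admissible. The variance can therefore be brought within any factor $1+\delta$ of the information bound in (ii). Part (i) needs no treatment model. Part (ii) covers $\tau_Y=(d_t,m_t)'$ and $\tau_M=d_t$ when the treatment follows the model of WX with martingale-difference innovations.

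Finally, we return to fixed $T$. For each equation, let $u_{it}^\circ$, $t<T$, be $\mathcal H_{it}$-measurable vectors with mean zero and finite fourth moments. Suppose that

$$
\sum_{t<T}\mathrm E\{u_{it}^\circ\,\Delta h(Z_{i,t+1})\}=0 \tag{5}
$$

for every $h$ with square-integrable differences. Let $\tilde\psi_i$ stack $\sum_{t<T}u_{it}^\circ\Delta\varepsilon_{i,t+1}$ over the two equations. Let $\mathbf G^\circ$ be block diagonal with blocks $\sum_{t<T}\mathrm E\,u_{it}^\circ\Delta\tau_{i,t+1}'$. Under the assumptions of WX, their lagged innovation instruments satisfy (5), and $\tilde\psi_i$ is then their oracle score. Write $\|\Delta f\|_r=\max_{t\ge2}\|\Delta f(Z_{it})\|_{L^r}$.

**Theorem 4 (Short panels).** Let $T$ and the law be fixed. Suppose that (1), (4), (5), and Assumptions 1 and 2 hold and that $\mathbf G^\circ$ has full column rank. Take $\rho=1$, $B=T$, and $p\to\infty$. Use as inputs the coordinates of $\hat u_{it}$, a function of the history $\mathcal H_{it}$ learned on $\mathcal F_0$, with $\hat u_{iT}=0$. In each equation, suppose that $f_0-\hat f=f_1+f_2$, where

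$$
\omega^2:=\eta p+\sum_{t<T}\mathrm{tr}\,\mathrm{Var}(\hat u_{it}-u_{it}^\circ)=o_p(1),\qquad \|\Delta f_2\|_4=o_p(1),\qquad \omega\|\Delta f_2\|_2=o_p(N^{-1/2}).
$$

Suppose also that one of the following holds:

(a) $\eta=0$ and $f_1=0$;

(b) $\eta>0$, $\|f_1\|_{\mathbb B}=o_p(\sqrt{\eta/K})$, and Assumption 4 holds for $a=0$.

Then

$$
\sqrt N(\hat\beta-\beta_0)=(\mathbf G^{\circ\prime}\Omega\mathbf G^\circ)^{-1}\mathbf G^{\circ\prime}\Omega\,\frac1{\sqrt N}\sum_{i=1}^N\tilde\psi_i+o_p(1).
$$

Under Assumption 6, the conclusions of Theorem 2 also hold, with $\xi_k$ and $\mathbf G$ computed from the inputs $u^\circ$ and $\eta=0$.

Apart from moment conditions and the size of the training sample, case (a) is the product-rate condition of WX. In case (b) with constant $f_2$, the same limit law follows with no rate at all for the instruments.

**Remark (High-dimensional mediators).** The proofs of Theorems 1 and 2 allow each equation its own $\mathcal H_{it}$-measurable $Z_{it}$. Suppose that a mediator vector enters the outcome through $b_0'\mathbf m_t$ and responds to treatment through $\Pi_0\tau$, where $\tau=\tau(\bar d_t,\bar X_{it})$ is also the direct-effect dictionary. Take as the first equation the outcome equation with $\mathbf M_{it}$ included in $Z_{it}$. Take as the second the reduced form, whose coefficient is $\theta_0+\Pi_0'b_0$. The indirect effect is linear in the difference of the two coefficients, as in the cross-sectional analysis of Zhou, Wang, and Zhao (2020). Theorem 2 therefore covers it for any number of mediators, provided these two equations satisfy the assumptions.

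## 5 Conclusion

Sequential balancing gives asymptotically normal inference on panel mediation effects for any number of periods, without a treatment model, strict exogeneity, or a product rate. Several questions remain. The theory is asymptotic and gives no finite-sample rule for choosing $K$, $p$, and $\eta$. Proposition 1 leaves open whether Assumption 4 can be dropped when $T/N\to\infty$. We also make no efficiency claim for short panels or heteroskedastic innovations.

## Appendix A. Asymptotic Theory for the Weights

In both appendices, a sum without indices runs over the units and periods of one fold.

**Lemma 1.** Suppose that (1) and Assumptions 1 and 2 hold. Let each $w_{it}$ be a square-integrable function of the earlier batches and of the histories $\mathcal H_{i't}$ of the units in its own batch. Then

$$
\mathrm E\sum w_{it}\varepsilon_{it}=0,\qquad \mathrm E\Big|\sum w_{it}\varepsilon_{it}\Big|^r\le C\,\mathrm E\Big(\sum w_{it}^2\Big)^{r/2},\quad r=2,4 .
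$$

**Lemma 2.** Suppose that (4) and Assumptions 1, 3, and 4 hold. Run Algorithm 1 with input $u_{it}=a'\tau_{it}$, where $|a|=1$. For large $N$, uniformly in $a$:

(i) $\mathrm E(\sum w_{it}^2)^2\le Cn^2$ and $\mathrm E\|S_m\|^2\le Cn/\eta$.

(ii) $\mathrm E\sum x_{it}^2\ge n\,a'\Gamma a/(1+L_0\rho+2L_0\eta p)^2$ and $\mathrm E\sum w_{it}u_{it}\ge cn$.

(iii) If (3) holds with $B\to\infty$, then

$$
\mathrm E\sum w_{it}^2\le\mathrm E\sum x_{it}^2+o(n),\qquad \mathrm E\sum w_{it}u_{it}\ge(1-\rho/2)\,\mathrm E\sum x_{it}^2-o(n).
$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

With default inputs, the weights of a fold depend only on that fold. Hence the pairs $(\xi_k,\hat{\mathbf G}_k)$ are i.i.d. By (4), $NT/(Kn)=p/(p-1)+o(1)$.

**Step 1: The Jacobian.** Since the weights sum to zero in each period, the nonzero block of each row of $\hat{\mathbf G}_k$ equals $n^{-1}\sum w_{it}(\tau_{it}-\mathrm E\tau_{it})'$. Cauchy–Schwarz, Assumption 1, and Lemma 2(i) give $\mathrm E\|\hat{\mathbf G}_k\|^2\le C$.

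Let $g_a=n^{-1}\mathrm E\sum w_{it}\tau_{it}$ for the input $a'\tau_{it}$. By Lemma 2, $g_a'a\ge c_2$ and $|g_a|\le C_2$ for all unit vectors $a$. In a Hilbert space the recursion is linear in the input, so $a'\mathbf G^qa=g_a'a\ge c_2$. Otherwise take $\delta_0\le c_2/(2C_2)$. Every unit vector $a^*$ then has a net point $a$ with $g_a'a^*\ge c_2/2$. In both cases the singular values of $\mathbf G$ lie in $[c,C]$.

**Step 2: The remainder.** The fixed effects cancel, so $\sqrt n\,\hat\psi_k(\beta_0)=\xi_k+\varrho_k$. The coordinates of $\varrho_k$ are $n^{-1/2}\sum w_{it}(f_1+f_2)(Z_{it})$. We have

$$
\Big|\sum w_{it}f_1(Z_{it})\Big|\le\|f_1\|_{\mathbb B}\|S_m\|,
$$

and $f_2(Z_{it})$ may be centered at its period mean. Lemma 2(i) and Cauchy–Schwarz bound the mean absolute value of each coordinate, given $\mathcal F_0$, by

$$
C\frac{\|f_1\|_{\mathbb B}}{\sqrt\eta}+C\Big[\frac nT\sum_t\mathrm{Var}\{f_2(Z_{it})\}\Big]^{1/2}=o_p(K^{-1/2}).
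$$

The conditional Markov inequality gives $\sum_k|\varrho_k|=o_p(\sqrt K)$. Together with Step 1, this yields

$$
\sum_k\varrho_k=o_p(\sqrt K),\quad \sum_k|\varrho_k|^2=o_p(K),\quad \hat{\mathbf G}-\mathbf G=o_p(1),\quad \sum_k\|\hat{\mathbf G}_k\|^2=o_p(K^2). \tag{A.1}
$$

**Step 3: The limit.** Lemmas 1 and 2(i) give $\mathrm E\xi_k=0$ and $\mathrm E|\xi_k|^4\le C$. The moments are affine in $\beta$, so $\hat\beta-\beta_0=\hat{\mathcal A}\hat\psi(\beta_0)$ with probability tending to one. Step 1 and (A.1) give $\hat{\mathcal A}-\mathcal A_0=o_p(1)$, and hence the stated expansion. Lyapunov's central limit theorem completes the proof. Q.E.D.

### B.2 Proof of Theorem 2

We use only (A.1), the bounds on $\mathbf G$, and the fact that the $\xi_k$ are centered i.i.d. functions of their own folds with bounded fourth moments. Note that $\|\Upsilon\|\le\sqrt{NT}\le C\sqrt{Kn}$.

**Step 1: Linearization.** By Assumption 6(i)–(ii) and the Chebyshev and Markov inequalities, the sample mean of $\dot\ell$ is $\mathbf J+o_p(1)$ uniformly on any shrinking ball around $\beta_0$. Hence $\hat{\mathbf J}-\mathbf J=o_p(1)$. Integrating along the segment from $\beta_0$ to $\hat\beta$ gives

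$$
\hat\vartheta-\vartheta_0=K^{-1}\sum_k\varphi_k+o_p\{(NT)^{-1/2}\}.
$$

**Step 2: Normality.** The vectors $\chi_k=\Upsilon\varphi_k/\sqrt K$ are i.i.d. and centered. The part of $\chi_k$ involving $\xi_k$ has bounded fourth moment. Each coordinate of the other part is a bounded multiple of

$$
(mp)^{-1/2}\sum_{i\in\mathcal F_k}\{\ell_l(W_i;\beta_0)-\vartheta_{0l}\}/\varsigma_l .
$$

Truncate and recenter the summands. By Assumption 6(iii), this splits the sum into a term with bounded fourth moment and a term with arbitrarily small variance. Thus $|\chi_k|^2$ is uniformly integrable. Lindeberg's theorem gives the normal approximation, and the weak law of large numbers gives $K^{-1}\sum_k\chi_k\chi_k'-\Upsilon\Sigma\Upsilon\to_p0$.

**Step 3: Variance estimation.** Write

$$
\begin{aligned}
\hat\varphi_k-\varphi_k={}&\{\bar\ell_k(\hat\beta)-\bar\ell_k(\beta_0)\}-(\hat\vartheta-\vartheta_0)-\hat{\mathbf J}\hat{\mathcal A}\hat{\mathbf G}_k(\hat\beta-\beta_0)\\
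&+n^{-1/2}\hat{\mathbf J}\hat{\mathcal A}\varrho_k+n^{-1/2}(\hat{\mathbf J}\hat{\mathcal A}-\mathbf J\mathcal A_0)\xi_k .
\end{aligned}
$$

Apply $K^{-2}\sum_k|\Upsilon\,\cdot\,|^2$ to each term. The first two give $O_p(1/K)$, by Assumption 6(i) and Step 2. The last three give, respectively,

$$
O_p\Big(K^{-2}\sum_k\|\hat{\mathbf G}_k\|^2\Big),\qquad O_p\Big(K^{-1}\sum_k|\varrho_k|^2\Big),\qquad o_p\Big(K^{-1}\sum_k|\xi_k|^2\Big).
$$

All are $o_p(1)$. By Cauchy–Schwarz, $\Upsilon\hat\Sigma\Upsilon-K^{-1}\sum_k\chi_k\chi_k'\to_p0$. Q.E.D.

### B.3 Proof of Theorem 3

**Step 1: The variance bound.** Here $w_{it}$ and $x_{it}$ denote the vectors over the coordinate inputs of one equation. Distinct terms $w_{it}^q\varepsilon_{it}^q$ are uncorrelated. Hence $\Psi$ is block diagonal, with blocks $\Psi^q=\sigma_q^2n^{-1}\mathrm E\sum w_{it}w_{it}'$. Since $\mathbf G$ is square, $\mathcal A_0=\mathbf G^{-1}$. Cauchy–Schwarz gives $\Psi^q\succeq c\,\mathbf G^q\mathbf G^{q\prime}$, which proves the lower bound.

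Let $H=n^{-1}\mathrm E\sum x_{it}x_{it}'$. By linearity and Lemma 2(ii)–(iii), there is $\mu_N\to1-\rho/2$ such that, for all $a$,

$$
H\succeq\frac{\Gamma^q}{\{1+L_0\rho+o(1)\}^2},\qquad \Psi^q\preceq\{1+o(1)\}\sigma_q^2H,\qquad a'\mathbf G^qa\ge\mu_N\,a'Ha .
$$

Given a vector $b$, put $a=(\mathbf G^{q\prime})^{-1}b$. Then

$$
\mu_N\,a'Ha\le a'b\le(a'Ha)^{1/2}(b'H^{-1}b)^{1/2}.
$$

Hence $(\mathbf G^q)^{-1}H(\mathbf G^{q\prime})^{-1}\preceq\mu_N^{-2}H^{-1}$, and (i) follows.

**Step 2: The submodel.** In each equation, add

$$
\delta^{q\prime}\{\tau_{it}-\mu(Z_{it})-\alpha_i^\tau-\lambda_t^\tau\}/\sqrt{NT}
$$

to the conditional mean of the response. Leave all other conditional laws unchanged. Model (1) still holds, with coefficient $\beta_0^q+\delta^q/\sqrt{NT}$ and shifted nuisance components.

If the unit effects were observed, the score at $\delta=0$ would have blocks $(NT)^{-1/2}\sum_{i\le N}\sum_te_{it}^\circ\varepsilon_{it}/\sigma_q^2$. Its covariance is block diagonal, with blocks $T^{-1}\sum_t\mathrm Ee_{it}^\circ e_{it}^{\circ\prime}/\sigma_q^2$. These are at most $\Gamma^q/\sigma_q^2$, because conditioning also on $\alpha_i^\tau$ cannot increase the expected conditional variance of $\tau_{it}$. Not observing the unit effects can only reduce the information. Q.E.D.

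### B.4 Proof of Theorem 4

Condition on $\mathcal F_0$, assume $\omega\le1$, and consider one input. For any sequence $F_t$, summation by parts gives $\sum_tw_t'F_t=-\sum_{t<T}A_t'\Delta F_{t+1}$. Put $d_t=A_t-\mathsf Pu_t^\circ$ for $t<T$.

**Step 1: The correction is small.** We show that $\mathrm E\sum d_{it}^2\le Cn\omega^2$ and, in case (b), that $\mathrm E\|S_m\|^2\le Cn/\eta$. Case (a) is immediate, since $A_t=\mathsf P\hat u_t$.

In case (b), let $\mathrm E_{j-1}$ condition on the batches before $j$, which fixes $h_1$. Let $\mathcal E_j=\mathcal E(V)$ for $V_t=h_1(Z_{it})$, so that $\mathrm{Var}(V_t)\le T\mathcal E_j$. Let $\mathcal W=\sum_t|w_t|^2$. By (A.3) below,

$$
A_t=\mathsf P\{\hat u_t-h_1(Z_t)\}+o_t,\qquad o_t=\mathsf Po_t,\qquad |o_t|\le2\eta p\sqrt{T\mathcal W}.
$$

Since $\mathcal W\le4\sum_{t<T}|A_t|^2$ and $\eta p\to0$, we obtain $\mathrm E_{j-1}\mathcal W\le Cp(1+\mathcal E_j)$. Smoothness of $\Phi$ gives

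$$
\Phi(S_j)-\Phi(S_{j-1})\le-\sum_{t<T}A_t'\Delta h_1(Z_{t+1})+\eta pT\mathcal W/2 .
$$

Take $\mathrm E_{j-1}$ and divide by $p-1$. There are three contributions.

- By (5), the term in $\hat u_t$ is at most $\omega\mathcal E_j^{1/2}$.
- The term in $h_1(Z_t)$ is $\sum_{t<T}\mathrm{Cov}(V_t,\Delta V_{t+1})=\{\mathrm{Var}(V_T)-\mathcal E_j\}/2\le-c_0\mathcal E_j/2$.
- The remaining terms are at most $C\eta p(1+\mathcal E_j)$.

For large $N$ their sum is at most $C\omega^2-c_0\mathcal E_j/4$. Summing over $j$ gives

$$
\mathrm E\Phi(S_m)+(p-1)\frac{c_0}4\sum_j\mathrm E\mathcal E_j\le Cn\omega^2,
$$

which proves both claims.

**Step 2: Verification of (A.1).** For centered i.i.d. pairs $(a_i,b_i)$, $i\le p$, we have $a'\mathsf Pb=\sum_ia_ib_i-p\bar a\bar b$, where $\bar a$ and $\bar b$ are the batch means. This has mean $(p-1)\mathrm Ea_ib_i$, and $\|p\bar a\bar b\|_{L^2}\le C\|a_i\|_{L^4}\|b_i\|_{L^4}$.

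Define $\xi_k$ and $\mathbf G$ from the weights with partial sums $\mathsf Pu_t^\circ$. Then $\mathbf G=-\mathbf G^\circ/T$, and Lemma 1 gives $\mathrm E\xi_k=0$ and $\mathrm E|\xi_k|^4\le C$. The remainder $\varrho_k$ has four parts.

- The part pairing $d_t$ with $\Delta\varepsilon_{t+1}$ has mean zero and variance at most $C\omega^2$, by Lemma 1.
- The part pairing $\mathsf Pu_t^\circ$ with $\Delta f_2$ has mean zero by (5) and variance at most $C\|\Delta f_2\|_4^2$.
- The part pairing $d_t$ with $\Delta f_2$ has mean absolute value at most $C\sqrt n\,\omega\|\Delta f_2\|_2=o_p(K^{-1/2})$.
- In case (b), the part in $f_1$ has mean absolute value at most $C\|f_1\|_{\mathbb B}/\sqrt\eta=o_p(K^{-1/2})$.

The folds are conditionally independent, so the first two statements of (A.1) hold. Next, $\hat{\mathbf G}_k$ is the sum of an i.i.d. term with mean $\mathbf G$ and bounded second moment, and a term with mean norm at most $C\omega$. This gives the last two statements. Step 3 of Section B.1 and all of Section B.2 now apply.

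**Step 3: The influence function.** With $a=u_t^\circ$ and $b=\Delta\varepsilon_{t+1}$, the terms $p\bar a\bar b$ are centered, have bounded variance, and are independent across batches. Therefore

$$
\sqrt n\sum_k\xi_k=-\sum_{i\notin\mathcal F_0}\tilde\psi_i+O_p\big(\sqrt{N/p}\big)=-\sum_{i=1}^N\tilde\psi_i+o_p(\sqrt N),
$$

because $|\mathcal F_0|=o(N)$. Since $Kn/(NT)\to1$ and $\mathbf G=-\mathbf G^\circ/T$, the result follows. Q.E.D.

### B.5 Proof of Proposition 1

Let $D_t$, $\nu_t$, and $\varepsilon_t$ be independent random signs. Set

$$
\tau_t=D_t,\qquad Z_t=\Big(D_t+\sum_{r\le t}\nu_r\Big)\Big/T,\qquad R_t=bZ_t+\varepsilon_t .
$$

This is the first structure. The same data satisfy

$$
R_t=\frac bTD_t+\frac bT\sum_{r\le T}\nu_r+\Big(\varepsilon_t-\sum_{l=1}^{T-1}\frac bT\nu_{t+l}1\{t+l\le T\}\Big).
$$

This is the second structure, with the middle term as the unit effect. Since $\mathcal H_t=\sigma(\bar D_t,\bar\nu_t)$, each of the $T-1$ added components satisfies Assumption 2 with $\pi_l=b/T$. Assumption 3 holds with $L_0=0$ and $\Gamma=1/2$.

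For linear $h$, we can write $V_t=a_1D_t+a_2\sum_{r\le t}\nu_r$. Then $\mathrm{Var}(V_T)=a_1^2+Ta_2^2$ and $\mathcal E(V)=(2T-1)a_1^2+Ta_2^2$. Q.E.D.

### B.6 Proof of Proposition 2

Let $\mathsf k$ be the reproducing kernel of $H^s$. In the Hilbert space $\mathbb R^{\dim\tau}\oplus H^s$, put $\chi_{it}=(\tau_{it},\mathsf k(Z_{it},\cdot))$ and $\pi_0=(\beta_0^q,f_0)$. Split $\mathcal F_0$ into $N_0=N^{1-o(1)}$ disjoint pairs, and let a tilde denote the difference within a pair. With $t_1=\max(T-B,1)$, let $\hat{\mathsf A}$ and $\hat{\mathsf b}$ be the averages over pairs of

$$
\sum_{t=t_1}^{T-1}\tilde\chi_t\otimes(\tilde\chi_t-\tilde\chi_{t+1})\qquad\text{and}\qquad\sum_{t=t_1}^{T-1}\tilde\chi_t(\tilde R_t-\tilde R_{t+1}).
$$

Put $\lambda=B/\sqrt{N_0}$, and let $\hat f$ be the second component of

$$
\hat\pi=\arg\min_\pi\ \|\hat{\mathsf b}-\hat{\mathsf A}\pi\|^2+\lambda^2\|\pi\|^2. \tag{A.2}
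$$

Both fixed effects cancel, so by (1), $\hat{\mathsf b}-\hat{\mathsf A}\pi_0$ is an average of centered i.i.d. terms. The fourth-moment bounds make its norm $O_p(\lambda)$. They give the same order for the Hilbert–Schmidt norm of $\hat{\mathsf A}-\mathsf A$, where $\mathsf A=\mathrm E\hat{\mathsf A}$.

Write $\delta=\hat\pi-\pi_0=(a,h)$. Comparing the criterion at $\hat\pi$ and at $\pi_0$ gives $\|\delta\|=O_p(1)$ and $\|\hat{\mathsf A}\delta\|=O_p(\lambda)$. With $V_t=a'\tau_{it}+h(Z_{it})$, Assumption 4 yields

$$
O_p(\lambda)=\langle\delta,\mathsf A\delta\rangle=2\sum_{t=t_1}^{T-1}\mathrm{Cov}(V_t,V_t-V_{t+1})\ge\mathcal E(V)-\mathrm{Var}(V_T)\ge c_0\mathrm{Var}(V_T).
$$

Since $\mathrm{Var}(V_T)\ge c|a|^2$, both $|a|^2$ and $\mathrm{Var}\{h(Z_{iT})\}$ are $O_p(\lambda)$.

Put $f_1=\mathrm Eh(Z_{iT})-h$, so that $f_2=f_0-\hat f-f_1$ is constant. The density bound gives $\|f_1\|_{L^2[0,1]^d}=O_p(\lambda^{1/2})$, and $\|f_1\|_{H^s}=O_p(1)$. The Sobolev interpolation inequality

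$$
\|f_1\|_{H^{s'}}\le C\|f_1\|_{L^2}^{1-s'/s}\|f_1\|_{H^s}^{s'/s}
$$

shows that $\|f_1\|_{\mathbb B}=O_p(N^{-c})$. This is $o_p(\sqrt{\eta/K})$. Q.E.D.

### B.7 Proof of Lemma 1

The mean is zero by (1) and independence across units. Fix $l$, and order the cells by batch, then period, then unit. Before cell $(i,t)$, reveal the earlier batches, the period-$t$ histories of the current batch, and all earlier values of $\varepsilon^{(l)}$. By independence across units, $w_{it}\varepsilon_{it}^{(l)}$ is a martingale difference. Its conditional $r$th absolute moment is at most $\pi_l^r|w_{it}|^r$.

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_j$ satisfy

$$
\mathrm E\Big|\sum_jd_j\Big|^r\le C\,\mathrm E\Big(\sum_j\mathrm E_{j-1}d_j^2\Big)^{r/2}+C\sum_j\mathrm E|d_j|^r,\qquad r\ge2 .
$$

Hence $\|\sum w_{it}\varepsilon_{it}^{(l)}\|_{L^r}\le C\pi_l\|(\sum w_{it}^2)^{1/2}\|_{L^r}$. Summing over $l$ with Minkowski's inequality proves the lemma. Q.E.D.

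### B.8 Proof of Lemma 2

Put $\epsilon=\eta pB$, and let $\mathrm E_{j-1}$ condition on the batches before $j$. The gradient $\nabla\Phi$ is $\eta\Lambda$-Lipschitz and vanishes at zero. Hence, for any input,

$$
\|s_t-s_{t-1}\|\le\sqrt p\,|w_t|/\Lambda,\qquad \|h_t-h_r\|_\infty\le2\eta\|s_{t-1}-s_{r-1}\|,\qquad \|h_1\|_\infty\le\eta\|S_{j-1}\|. \tag{A.3}
$$

In batch $j$, define the frozen residuals $y_t=\mathsf P\{u_t-h_1(Z_t)\}$, and set $y_0=v_0=x_0=0$. Let

$$
\mathcal X_j=\sum_{t=1}^T|x_t|^2,\qquad \mathcal W_j=\sum_{t=1}^T|w_t|^2,\qquad \mathcal D_j=\sum_{t=T-B+1}^T|\Delta y_t|^2,\qquad \mathcal U_j=\mathcal X_j+\Phi(s_T)+|y_T|^2 .
$$

**Step 1: A pathwise inequality.** We have $\Phi(y+d)\le\Phi(y)+\langle\nabla\Phi(y),d\rangle+\eta\Lambda\|d\|^2/2$. Apply this at $y=S_{j-1}+s_{t-1}$ and at $y=s_{t-1}$, with $d=s_t-s_{t-1}$. Summing over $t$ gives

$$
\Phi(S_j)-\Phi(S_{j-1})+\Phi(s_T)\le\sum_tw_t'h_t(Z_t)+\eta p\mathcal W_j .
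$$

Since $\mathsf Pw_t=w_t$, we have $w_t'h_t(Z_t)=w_t'u_t-w_t'v_t$. For $t<T$, use $v_t=x_t+\rho A_{t-1}$ and $2x_t'A_{t-1}=|A_t|^2-|A_{t-1}|^2-|x_t|^2$ to obtain

$$
\begin{aligned}
\sum_tw_t'v_t&=\Big(1-\frac\rho2\Big)\sum_{t<T}|x_t|^2+\frac\rho2|A_{T-1}|^2-A_{T-1}'v_T\\
&=\Big(1-\frac\rho2\Big)\sum_{t<T}|x_t|^2+\frac{|x_T|^2-|v_T|^2}{2\rho}.
\end{aligned}
$$

Because $1/(2\rho)\ge1-\rho/2$, it follows that

$$
\sum_tw_t'u_t\ge\Phi(S_j)-\Phi(S_{j-1})+\Phi(s_T)+\Big(1-\frac\rho2\Big)\mathcal X_j-\frac{|v_T|^2}{2\rho}-\eta p\mathcal W_j. \tag{A.4}
$$

**Step 2: Freezing the final periods.** For $\max(T-B,1)\le t\le T$, (A.3) gives

$$
|v_t-y_t|\le2\eta\sqrt p\,\|s_{t-1}\|,\qquad \|s_{t-1}\|\le\|s_T\|+\sqrt{2pB\mathcal W_j}.
$$

Therefore $\sum_{t\ge T-B}|v_t-y_t|^2\le32\epsilon\Phi(s_T)+32\epsilon^2\mathcal W_j$. Also, $w_T=(x_T-v_T)/\rho$, so $\mathcal W_j\le C(\mathcal X_j+|y_T|^2+|v_T-y_T|^2)$. For small $\epsilon$, these two bounds imply

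$$
\mathcal W_j\le C\mathcal U_j,\qquad \sum_{t\ge T-B}|v_t-y_t|^2\le C\epsilon\,\mathcal U_j. \tag{A.5}
$$

The recursion gives $\Delta v_t=x_t-(1-\rho)x_{t-1}$ for $1\le t\le T$. Hence $\sum_t|\Delta v_t|^2\le(2-\rho)^2\mathcal X_j$. With (A.5) and the triangle inequality, this yields

$$
\mathcal D_j\le(2-\rho)^2\mathcal X_j+C\sqrt\epsilon\,\mathcal U_j,\qquad |v_T|^2\le|y_T|^2+C\sqrt\epsilon\,\mathcal U_j. \tag{A.6}
$$

**Step 3: The energy inequality.** Let $Q_j=|y_T|^2-\kappa\mathcal D_j$ and $\zeta_j=Q_j-\mathrm E_{j-1}Q_j$. The function $h_1$ depends only on earlier batches. A vector $V$ with i.i.d. coordinates satisfies $\mathrm E|\mathsf PV|^2=(p-1)\mathrm{Var}(V_i)$. Assumption 4 therefore gives $\mathrm E_{j-1}Q_j\le0$, so $Q_j\le\zeta_j$. By (A.6) and the value of $\kappa$,

$$
\frac{|y_T|^2}{2\rho}\le(1-c_0)\Big(1-\frac\rho2\Big)\mathcal X_j+C\sqrt\epsilon\,\mathcal U_j+\frac{\zeta_j}{2\rho}.
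$$

Multiply by $1+c_0$ and put $C_1=(1+c_0)/(2\rho)$. Rearranging,

$$
\Big(1-\frac\rho2\Big)\mathcal X_j-\frac{|y_T|^2}{2\rho}\ge\frac{c_0^2}2\mathcal X_j+\frac{c_0}2|y_T|^2-C\sqrt\epsilon\,\mathcal U_j-C_1\zeta_j .
$$

Insert this, (A.5), and (A.6) into (A.4). For small $\epsilon$,

$$
\sum_tw_t'u_t\ge\Phi(S_j)-\Phi(S_{j-1})+\frac{c_0^2}4\,\mathcal U_j-C_1\zeta_j. \tag{A.7}
$$

**Step 4: Proof of (i).** Let $\mathcal I=\sum(u_{it}-\mathrm Eu_{it})^2$ and $\mathcal Z=\max_j\Phi(S_j)+\sum_j\mathcal U_j$. Assumption 1 gives $\mathrm E\mathcal I^2\le Cn^2$. For each $N$, the recursion has finitely many steps, each of at most linear growth. Hence $\mathcal Z\le C_N\mathcal I$ for a finite constant $C_N$, and all moments used here are finite.

Sum (A.7) over initial segments of batches. By Cauchy–Schwarz and (A.5), the left side is at most $C\sqrt{\mathcal Z\mathcal I}$. It follows that

$$
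\mathcal Z\le C\mathcal I+C\max_j\Big|\sum_{l\le j}\zeta_l\Big| .
$$

We have two bounds on $Q_j$. By (A.6), $|Q_j|\le C\mathcal U_j$. By (A.3), $|y_t|^2\le2|\mathsf Pu_t|^2+4\eta p\,\Phi(S_{j-1})$, so $|Q_j|\le C(\mathcal I+\epsilon\mathcal Z)$. Multiplying the two bounds gives $\sum_jQ_j^2\le C\mathcal Z(\mathcal I+\epsilon\mathcal Z)$. Doob's inequality for the martingale $\sum_{l\le j}\zeta_l$ now yields

$$
\mathrm E\mathcal Z^2\le C\,\mathrm E\mathcal I^2+C\,\mathrm E\mathcal Z\mathcal I+C\epsilon\,\mathrm E\mathcal Z^2 .
$$

Since $\epsilon\to0$, we conclude that $\mathrm E\mathcal Z^2\le Cn^2$. Part (i) follows from $\sum w_{it}^2\le C\mathcal Z$ and $\|S_m\|^2\le2\mathcal Z/\eta$.

**Step 5: Proof of (ii).** Let $t^-=\max(t-L_0,1)$. The recursion gives

$$
\mathsf P\{u_t-h_{t^-}(Z_t)\}-\rho A_{t^--1}=x_t+\rho\sum_{r=t^-}^{t-1}x_r+\mathsf P(h_t-h_{t^-})(Z_t).
$$

By (A.3), the right side has norm at most $|x_t|+(\rho+2\eta p)\sum_{r=t^-}^{t-1}|x_r|$.

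On the left, every term except $\mathsf Pu_t$ is determined by the earlier batches, $Z_t$, and the batch histories through period $t-L_0-1$. Given these, the coordinates of $u_t$ are independent. The left side therefore has mean square at least $(p-1)\mathrm E\,\mathrm{Var}(u_{it}\mid Z_{it},\mathcal H_{i,t-L_0-1})$. Summing over $t$ and using Minkowski's inequality,

$$
(p-1)T\,a'\Gamma a\le(1+L_0\rho+2L_0\eta p)^2\,\mathrm E\mathcal X_j .
$$

Summing over $j$ proves the first claim. Taking expectations in (A.7) gives $\mathrm E\sum w_{it}u_{it}\ge(c_0^2/4)\sum_j\mathrm E\mathcal X_j$, which proves the second.

**Step 6: Proof of (iii).** Let $t_0=T-B+1$. For $t\ge t_0$, conditions (3), (A.5), and (A.6) give

$$
\mathrm E|v_t|^2\le(C/B)\,\mathrm E\mathcal D_j+C\epsilon\,\mathrm E\mathcal U_j=o(1)\,\mathrm E\mathcal U_j,
$$

uniformly in $t$ and $j$. Since $\sum_j\mathrm E\mathcal U_j\le Cn$, taking expectations in (A.4) proves the second inequality.

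For the first, use $A_t=(1-\rho)A_{t-1}+v_t$ for $t<T$ and $\rho A_{t_0-1}=v_{t_0}-x_{t_0}$. These give

$$
A_{T-1}=\sum_{t=t_0}^{T-1}(1-\rho)^{T-1-t}v_t+(1-\rho)^{B-1}(v_{t_0}-x_{t_0})/\rho .
$$

As $\rho$ is fixed and $B\to\infty$, Minkowski's inequality gives $\mathrm E|w_T|^2=o(1)\,\mathrm E\mathcal U_j$. The bound $\mathcal W_j\le\mathcal X_j+|w_T|^2$ completes the proof. Q.E.D.
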